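# A Short Existence Proof in Eigenvalue Optimization for the Transmission Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this note is the shape optimization problem

$$\min j(q)=\lambda_1(q)-\lambda_2(q)+\frac{\alpha}{2}\|q\|_{H^2(I)}^2 .$$

Here $\lambda_1(q)\le\lambda_2(q)$ are the lowest Dirichlet eigenvalues of a square whose conductivity is $d>0$ on the star-shaped inclusion $r<1+q(\varphi)$ and $1$ elsewhere. The central existence theorem of Kiniger and Ring, [10], Theorem 2.13, states that $j$ attains its minimum on every sufficiently small closed ball around $0$ in $H^2_{\mathrm{per}}(I)$. The same problem is studied in the thesis [9]. We derive this theorem directly from the min-max formula. The regularity and differentiability results of [10] are neither used nor reproved.

The difficulty is the continuity of $q\mapsto\lambda_i(q)$, since a small displacement of the interface is not a small change of the conductivity in $L^\infty$. There are two established ways around this.

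The first one, taken in [10], maps each interface exactly onto a reference circle. It uses a harmonic extension of $q$, elliptic regularity on both subdomains, estimates for the transformed coefficients and a perturbation theorem for compact operators. For general results on such transformations, cf. [1, 11]. Even with an explicit map in place of the harmonic one, the transformed coefficients depend on the derivative of $q$.

The second one uses almost everywhere convergence of the conductivities, cf. [8], Section 2.3. One extracts weakly convergent solutions, identifies their limit, obtains norm convergence of the resolvents from Rellich's theorem, and again applies the perturbation theorem. This works for inclusions which are not star-shaped, but it gives no rate.

Our proof does not map one interface onto the other, and it does not pass to the limit in an equation. A perturbed inclusion lies between two dilates of the unperturbed one, and the eigenvalues are monotone in the inclusion. Hence only dilations have to be considered. A dilation of the inclusion is produced by cutting the square into nine rectangles and moving the four cuts, and its effect on the Rayleigh quotient is given by one formula.

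The ingredients have well-known precedents for the Dirichlet problem on a varying domain. Enclosing a star-shaped domain between two dilates is a classical device, cf. Cox and Ross [5] and [8]. Burenkov and Lamberti, [4], Section 5, combine domain monotonicity with a fixed family of deformations due to Burenkov and Davies [3]. What we add is the application of this idea to an interior interface. There the usual scaling law is not available because the outer boundary stays fixed, and the nine rectangles take its place.

Besides being short, the argument yields two improvements. First, a minimizer exists on every nonempty weakly closed set of nondegenerate controls, in the sense of (1) below, whether small or not. Second, on the ball considered in [10] the eigenvalues are Lipschitz continuous with respect to the $L^\infty$-norm of $q$, where [10], Lemma 2.12, has the $H^{3/2+\varepsilon}$-norm.

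Section 2 contains the setting and the complete existence proof. Section 3 contains two supplements: the Lipschitz estimate, and a direct check that the transformed formulation of [10] is well defined.

We write $(r,\varphi)$ for polar coordinates, $\chi_D$ for the characteristic function of a set $D$, $tD=\{tx\mid x\in D\}$ for its dilates, and $\|\cdot\|_\infty$ for the norm of $L^\infty(I)$.

## 2 The problem

### 2.1 Problem formulation

Fix $\alpha,d,\overline\varepsilon>0$ and put $I=(0,2\pi)$, $Q=H^2_{\mathrm{per}}(I)$ and $\Omega=(-2,2)^2$. A control $q\in Q$ determines the inclusion $\Omega_{q,0}=\{r<1+q(\varphi)\}$. The nondegenerate controls are

$$\overline Q^{\mathrm{ad}}=\left\{q\in Q \,\middle|\, 1+q\ge\overline\varepsilon \text{ and } \overline{\Omega_{q,0}}\subset\Omega\right\}.\tag{1}$$

For a measurable set $D\subset\mathbb R^2$ let $\mu_D=1+(d-1)\chi_D$. By the min-max principle, cf. [2], Section 7, the Dirichlet eigenvalues of $-\operatorname{div}(\mu_D\nabla\,\cdot\,)$ on $\Omega$, counted with multiplicity, are

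$$\lambda_i(D)=\min_{\substack{E\subset H^1_0(\Omega)\\ \dim E=i}}\ \max_{v\in E\setminus\{0\}}R_D(v),\qquad R_D(v)=\frac{\int_\Omega\mu_D|\nabla v|^2\,\mathrm dx}{\int_\Omega v^2\,\mathrm dx}.\tag{2}$$

We abbreviate $\lambda_i(q)=\lambda_i(\Omega_{q,0})$. Given a set $\mathcal A\subset\overline Q^{\mathrm{ad}}$, the problem is

$$\min_{q\in\mathcal A}\ j(q)=\lambda_1(q)-\lambda_2(q)+\frac\alpha2\|q\|^2_{H^2(I)}.\tag{3}$$

**Lemma 2.1.** *Let $i\in\mathbb N$. If $D\subset D'\subset D''$, then $\lambda_i(D')$ lies between $\lambda_i(D)$ and $\lambda_i(D'')$. Moreover, $0<\lambda_i(D)\le\Lambda_i:=\max\{1,d\}\,\lambda_i(\emptyset)$ for every $D$.*

*Proof.* The coefficient $\mu_D$ is nondecreasing in $D$ if $d\ge1$ and nonincreasing if $d\le1$. It takes values between $\min\{1,d\}$ and $\max\{1,d\}$. Insert this into (2). $\square$

### 2.2 Transformation of the problem

Kiniger and Ring state their theorem for the ball

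$$Q^{\mathrm{ad}}=\left\{q\in Q\,\middle|\,\|q\|_{H^2(I)}\le\tilde C\right\}$$

and in different coordinates. Let $\Omega_0$ be the unit disc, $\Gamma_0$ its boundary with outer normal $n$, and $\Omega_1=\Omega\setminus\overline{\Omega_0}$. They put $T_F=\mathrm{Id}+F$, where $F$ is the weak solution of

$$\Delta F=0\ \text{ in }\Omega_0\cup\Omega_1,\qquad F=q\,n\ \text{ on }\Gamma_0,\qquad F=0\ \text{ on }\partial\Omega.\tag{4}$$

Their standing assumption is that $\tilde C$ is so small that $Q^{\mathrm{ad}}\subset\overline Q^{\mathrm{ad}}$ and that $T_F$ is a change of variables for all $q\in Q^{\mathrm{ad}}$. By this we mean a bi-Lipschitz map of $\Omega$ onto itself with $\gamma_F=\det\mathrm DT_F>0$ a.e. and $T_F(\Omega_0)=\Omega_{q,0}$. Lemma 3.2 below confirms that this holds for small controls.

With $A_F=\gamma_F\,\mathrm DT_F^{-1}\mathrm DT_F^{-T}$ and $u=v\circ T_F$, substitution shows that the Rayleigh quotient of their transformed equation is

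$$\frac{\int_\Omega\mu_{\Omega_0}\nabla u\cdot A_F\nabla u\,\mathrm dx}{\int_\Omega\gamma_F\,u^2\,\mathrm dx}=R_{\Omega_{q,0}}(v).$$

Its eigenvalues are therefore those in (2). Thus Problem (21) of [10] is precisely (3) with $\mathcal A=Q^{\mathrm{ad}}$, and we have no further need for $T_F$ in this section.

### 2.3 Existence of a solution

**Lemma 2.2.** *Let $q,p\in\overline Q^{\mathrm{ad}}$ and $\rho=\operatorname{dist}(\Omega_{q,0},\partial\Omega)\in(0,2)$. If $\eta:=2\|p-q\|_\infty/(\overline\varepsilon\rho)<1$, then*

$$(1-\eta)^4\le\frac{\lambda_i(p)}{\lambda_i(q)}\le(1-\eta)^{-4}\qquad\forall i\in\mathbb N.\tag{5}$$

*Proof.* Put $D=\Omega_{q,0}$ and $s=\eta\rho/2<1$. Since $|p-q|\le s\overline\varepsilon\le s(1+q)$, we have

$$(1-s)D\subset\Omega_{p,0}\subset(1+s)D.$$

By Lemma 2.1 it suffices to prove (5) with $\lambda_i(tD)$ in place of $\lambda_i(p)$, for $t=1\pm s$.

Let $a=2-\rho$, so that $D\subset[-a,a]^2$. Let $h$ be the piecewise affine function on $[-2,2]$ which interpolates the values

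$$h(\pm a)=\pm ta,\qquad h(\pm2)=\pm2.$$

Its slopes $t$ and $1+(1-t)a/\rho$ differ from $1$ by $\eta\rho/2$ and $\eta a/2$, hence by at most $\eta$. So they lie in $[1-\eta,(1-\eta)^{-1}]$. Consequently $T(x_1,x_2)=(h(x_1),h(x_2))$ is a bi-Lipschitz map of $\Omega$ onto itself with $T(D)=tD$, and $v\mapsto u=v\circ T$ is a linear bijection of $H_0^1(\Omega)$. Writing $h_k=h'(x_k)$ and substituting, we find

$$R_{tD}(v)=\frac{\int_\Omega\mu_D\left(\frac{h_2}{h_1}(\partial_1u)^2+\frac{h_1}{h_2}(\partial_2u)^2\right)\mathrm dx}{\int_\Omega h_1h_2\,u^2\,\mathrm dx}.$$

The weights $h_2/h_1$, $h_1/h_2$ and $h_1h_2$ lie in $[(1-\eta)^2,(1-\eta)^{-2}]$. Hence $R_{tD}(v)/R_D(u)$ lies in $[(1-\eta)^4,(1-\eta)^{-4}]$ for all $v\neq0$, and by (2) so does $\lambda_i(tD)/\lambda_i(D)$. $\square$

**Theorem 2.3.** *Let $\mathcal A\subset\overline Q^{\mathrm{ad}}$ be nonempty and weakly closed in $Q$. Then (3) has a solution. In particular, Problem (21) of [10] has a solution.*

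*Proof.* By Lemma 2.1,

$$j(q)\ge-\Lambda_2+\frac\alpha2\|q\|^2_{H^2(I)},\tag{6}$$

so a minimizing sequence $(q_n)\subset\mathcal A$ is bounded in $Q$. The embedding $H^2(I)\hookrightarrow C(\overline I)$ is compact, hence a subsequence converges weakly in $Q$ and uniformly to some $\overline q\in\mathcal A$. Along this subsequence, Lemma 2.2 with $q=\overline q$ and $p=q_n$ gives $\lambda_i(q_n)\to\lambda_i(\overline q)$. Since the norm is weakly lower semicontinuous,

$$j(\overline q)\le\liminf_{n\to\infty}j(q_n)=\inf_{\mathcal A}j.$$

The last assertion is the case of the closed ball $\mathcal A=Q^{\mathrm{ad}}$. $\square$

*Remark 2.4.* As $j(0)\le0$, estimate (6) shows that a minimizer over $Q^{\mathrm{ad}}\subset\overline Q^{\mathrm{ad}}$ also minimizes $j$ over all of $\overline Q^{\mathrm{ad}}$ provided that $\alpha\tilde C^2\ge2\Lambda_2$. This is the reduction by which [10] passes from its Problem (10) to its Problem (21). For smaller $\alpha$ we make no claim about the whole set $\overline Q^{\mathrm{ad}}$, which is not closed.

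*Remark 2.5.* No derivative of $q$ or $p$ occurs in Lemma 2.2. The existence statement for (3) therefore remains true, with the same proof, if $H^2$ is replaced by $H^1$ in both $Q$ and $j$. The interfaces then need not be Lipschitz curves.

## 3 Stability estimates for the eigenvalues and the transformation

### 3.1 Lipschitz continuity of the eigenvalues

On the ball $Q^{\mathrm{ad}}$ the local estimate (5) becomes a global one.

**Corollary 3.1.** *Assume that $Q^{\mathrm{ad}}\subset\overline Q^{\mathrm{ad}}$. For all $q,p\in Q^{\mathrm{ad}}$ and $i\in\mathbb N$,*

$$\left|\log\frac{\lambda_i(p)}{\lambda_i(q)}\right|\le\frac{8}{\overline\varepsilon^{\,2}}\|p-q\|_\infty,\qquad|\lambda_i(p)-\lambda_i(q)|\le\frac{8\Lambda_i}{\overline\varepsilon^{\,2}}\|p-q\|_\infty .$$

*Proof.* Since $Q^{\mathrm{ad}}=-Q^{\mathrm{ad}}$, all its elements are bounded by $1-\overline\varepsilon$ in absolute value. Hence $\rho\ge\overline\varepsilon$ throughout $Q^{\mathrm{ad}}$. Put $\eta_0=2\|p-q\|_\infty/\overline\varepsilon^{\,2}$, divide the segment from $q$ to $p$ into $N>\eta_0$ equal parts, and apply Lemma 2.2 to each of them. This gives

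$$\left|\log\frac{\lambda_i(p)}{\lambda_i(q)}\right|\le-4N\log\left(1-\frac{\eta_0}N\right)\longrightarrow4\eta_0\qquad(N\to\infty).$$

The second estimate follows from the first one, the mean value theorem and the bound $\lambda_i\le\Lambda_i$. $\square$

### 3.2 On the invertibility of the transformation

The next lemma is needed only to give a meaning to the transformed formulation in Subsection 2.2. We include a proof so that nothing has to be taken over from [10]. It uses the classical method of barriers and translations, cf. [7], Chapter 1, and the weak maximum principle: a harmonic $H^1$-function on a bounded domain with nonpositive boundary values is nonpositive, cf. [6], Theorem 8.1.

**Lemma 3.2.** *If $\|q\|_{H^2(I)}$ is smaller than an absolute constant, then $T_F$ is a change of variables in the sense of Subsection 2.2.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and expand $q\,n=q(\varphi)e^{\mathrm i\varphi}=\sum_{k\in\mathbb Z}g_ke^{\mathrm ik\varphi}$. By the Cauchy-Schwarz inequality, $M:=\sum_k(1+|k|)|g_k|\le c\|q\|_{H^2(I)}$. The function

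$$G=\sum_{k\in\mathbb Z}g_k\min\{r,1/r\}^{|k|}e^{\mathrm ik\varphi}$$

is harmonic off $\Gamma_0$, bounded by $M$ and $M$-Lipschitz on $\mathbb R^2$. It coincides with $F$ on $\overline{\Omega_0}$. The inequalities

$$|F|\le M(2\pm x_m)\quad(m=1,2),\qquad|F-G|\le2M\log r$$

hold on $\partial\Omega_1$ and have harmonic right-hand sides. They extend to $\Omega_1$ by the maximum principle, applied to the components of $F$ and $F-G$ in every direction. As $\log r\le r-1$, it follows that $F$ is continuous on $\overline{\Omega_1}$ and

$$|F(x)-F(y)|\le3M|x-y|\qquad\forall x\in\overline{\Omega_1},\ y\in\partial\Omega_1.$$

For fixed $z$, the harmonic function $F(\cdot+z)-F$ is therefore bounded by $3M|z|$ on the boundary of $\Omega_1\cap(\Omega_1-z)$, and hence inside. So $F$ is $3M$-Lipschitz on $\overline{\Omega_1}$. Extended by zero outside $\Omega$, it is continuous across $\Gamma_0$ and $\partial\Omega$, and thus $3M$-Lipschitz on $\mathbb R^2$.

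Now let $3M<1$. By the contraction principle $T_F=\mathrm{Id}+F$ is a bi-Lipschitz bijection of $\mathbb R^2$, and $\|\mathrm DF\|<1$ gives $\det\mathrm DT_F>0$ a.e. It is the identity outside $\Omega$, so $T_F(\Omega)=\Omega$. It maps $\Gamma_0$ onto the curve $r=1+q(\varphi)$, so it maps $\Omega_0$ onto the bounded component $\Omega_{q,0}$ of the complement of that curve. $\square$
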